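# Polynomial-Time Thompson Sampling for Linear Bandits with Unknown Delays and Censored Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online advertising a purchase is reported some time after the display that caused it, and a refusal is never reported. Vernade et al. (2020) modelled this as a linear bandit with an unknown delay distribution. They asked for a Bayesian algorithm that learns the delays together with the reward parameter, and doubted that any reasonable prior would make one tractable. We show that Thompson sampling with a Dirichlet process prior on the delays and a log-concave prior on the parameter can be simulated in polynomial time, although sampling its posterior on an arbitrary history is NP-hard. The reason is a property of censoring: under every product prior and every policy, $T$ rounds create only $O(\log T)$ nats of dependence between the two unknowns. We also prove that the Bayesian regret is $\tilde O(d\sqrt{T/\tau}+m\sqrt d)$ whenever a conversion is reported within $m$ rounds with probability at least $\tau$. This holds for all $m$ and $\tau$ at once, and comes with a lower bound that matches up to logarithms.

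## 1 Introduction

A recommender system that has heard nothing from a customer cannot tell whether the customer has declined or is still deciding (Chapelle, 2014). What the silence says about the product depends on the distribution of the delays. That distribution must be learned from the same censored data.

Vernade et al. (2020) avoid this circularity by discarding conversions that take more than $m$ rounds. If $\tau_m$ is the probability of meeting this deadline, their optimistic algorithm has regret $\tilde O((d\sqrt T+md)/\tau_m)$. They leave open the choice of $m$ and the right dependence on $\tau_m$.

A Bayesian learner needs no deadline. It puts a prior on both unknowns and acts on a posterior sample. Vernade et al. pose the study of this algorithm as an open problem, and are pessimistic about implementing it. The obstacle is that every silent round multiplies the likelihood by a factor that is bilinear in two high-dimensional unknowns.

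**Contributions.** We settle both the computational and the statistical part of this problem.

- For every product prior and policy, the posterior density is typically at most a polynomial times the product of its marginals (Theorem 1). The polynomial does not depend on the dimension or on the priors.
- It follows that Thompson sampling with the usual nonparametric prior runs in polynomial time, up to any inverse-polynomial error in total variation (Theorem 2). For the same priors, posterior sampling on worst-case histories is NP-hard (Theorem 3).
- For every prior, Thompson sampling competes with the best window. Its Bayesian regret bound has $1/\sqrt{\tau_m}$ in place of $1/\tau_m$, and $m\sqrt d$ in place of $md/\tau_m$ (Theorem 4). Neither term can be improved beyond logarithms (Theorem 5).

The guarantees are averages over the prior, and the degree of our polynomial is large.

## 2 Bayesian Learning under Delayed Feedback

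**Notation.** We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, $\|x\|_V^2=x^\top Vx$, and $\pi(f)=\int f\,d\pi$. Throughout $d,T\ge2$. The letter $C$ denotes a universal constant that may change between statements.

**Learning setting.** A delay law on $\{0,1,\dots\}\cup\{\infty\}$ is described by its distribution function $F$, with $F(-1)=0$ and $p(u)=F(u)-F(u-1)$. A parameter $\theta\in\Theta\subseteq\mathbb B$ and a delay law $F$ are drawn from a known prior $\pi_0=\Pi_\theta\otimes\Pi_F$. Round $t\le T$ proceeds as follows.

1. The learner is shown a finite set $\mathcal A_t\subset\mathbb B$ with $\langle a,\vartheta\rangle\in[0,1]$ for all $a\in\mathcal A_t$ and $\vartheta\in\Theta$. This set may be any function of past actions, past observations and independent randomness.
2. It plays $A_t\in\mathcal A_t$. Put $\mu_t=\langle A_t,\theta\rangle$.
3. A conversion $X_t\sim\mathrm{Ber}(\mu_t)$ and a delay $D_t\sim F$ are drawn independently.
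4. The learner observes $Y_{s,t}=X_s\mathbf 1\{D_s\le t-s\}$ for all $s\le t$.

The regret is $R_T=\sum_t\langle A_t^*-A_t,\theta\rangle$, where $A_t^*$ maximizes $\langle a,\theta\rangle$ over $\mathcal A_t$. Ties are always broken by the same fixed rule.

**The posterior.** Read the bits $Y_{s,t}$ one at a time, ordered by $t$ and then by $s$. Suppose the $j$th bit is $Y_{s_0,t}$. Round $s$ has then been followed up to delay $w_s$, where $w_s=t-s$ for $s\le s_0$ and $w_s=t-s-1$ for $s_0<s\le t$. In particular,
$$w_1\ge w_2\ge\dots\ge w_t.$$
Set $Z_s=D_s$ if $X_s=1$ and $D_s\le w_s$. Otherwise set $Z_s=\infty$ and call the round *silent*. The history $H_j$ consists of $(\mathcal A_s,A_s,Z_s)_{s\le t}$. The posterior is $\pi_j\propto L_j\pi_0$, where
$$L_j(\theta,F)=\prod_{s:Z_s<\infty}\mu_s\,p(Z_s)\prod_{s:Z_s=\infty}\bigl(1-\mu_sF(w_s)\bigr).\tag{1}$$
In round $t$, *Thompson sampling* draws $(\theta_t',F_t')\sim\pi_{t(t-1)/2}$ and plays the action maximizing $\langle a,\theta_t'\rangle$.

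**Standard priors.** For the running time only, we restrict the priors. We call them *standard* if the following hold.

- $\Pi_F$ is a Dirichlet process whose finite base measure $\alpha$ charges every nonnegative integer.
- $\Theta$ is compact and convex, and contains a known ball of radius $r_0$ within its known affine hull. The prior $\Pi_\theta$ has density proportional to $e^{-\varphi}$ on $\Theta$, with $\varphi$ convex and $0\le\varphi\le\varphi_{\max}$.

Arithmetic operations, uniform and Beta draws, membership tests for $\Theta$ and evaluations of $\varphi$ have unit cost.

## 3 Posterior Dependence between Rewards and Delays

Let $\iota_j$ be the density of $\pi_j$ with respect to the product of its two marginals. Write $L^{(1)}(\theta)$, $L^{(2)}(F)$ and $\bar L$ for the prior averages of $L_j$ over $F$, over $\theta$ and over both. Then
$$\iota_j(\theta,F)=\frac{L_j(\theta,F)\,\bar L}{L^{(1)}(\theta)\,L^{(2)}(F)}.$$

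**Theorem 1.** *For every product prior, every policy, every $j$ and every $\delta\in(0,1)$,*
$$\mathbb P\bigl(\iota_j(\theta,F)>(T/\delta)^C\bigr)\le\delta .$$
*In particular, $I(\theta;F\mid H_j)=O(\log T)$.*

The two unknowns interact in (1) only through the reporting probabilities $F(w_s)$. Earlier rounds have been followed for longer, so earlier conversions predict $F(w_s)$ well. Replacing $F(w_s)$ by this prediction gives a model whose likelihood factorizes, and we show that this model is close to the true one.

*Proof.* Fix $j$. Condition on the independent randomness of the learner and the environment, which changes neither the prior nor (1). Each $A_s$ is then a function of $Z_1,\dots,Z_{s-1}$. The history $h=(Z_s)_{s\le t}$ ranges over a finite set. Write $P$ for the law of $(h,X)$ given $(\theta,F)$, so that $P(h)=L_j(\theta,F)$.

**Step 1: a model that factorizes.** Let $s_1<s_2<\cdots$ be the rounds up to $t$ with $X_s=1$, reported or not. Let $K=\lfloor\log_2T\rfloor$ and $G_k=\{2^k,\dots,2^{k+1}-1\}$. For a vector $z=(z_0,\dots,z_{K-1})$ of positive integers with sum $|z|$, put $q_1=1/2$ and
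$$q_i=\frac{\#\{r\in G_k:Z_{s_r}\le w_{s_i}\}+z_k}{2^k+2z_k}\qquad(i\in G_{k+1}).\tag{2}$$

Define a measure $Q$ as follows. Draw $z$ with probability $2^{-|z|}$. For $s=1,\dots,t$, choose $A_s$ by the same rule as under $P$ and draw $X_s\sim\mathrm{Ber}(\mu_s)$. If $X_s=0$, set $Z_s=\infty$. If $s=s_i$, set $Z_s=\infty$ with probability $1-q_i$, and set $Z_s=u\le w_s$ with probability $q_i\,p(u)/F(w_s)$. With the convention $0/0=0$, the total mass of $Q$ is at most one.

Summing over $z$ and $X$ gives
$$Q(h)=f_\theta(h)\,g_F(h),\qquad g_F(h)=\prod_{s:Z_s<\infty}\frac{p(Z_s)}{F(w_s)},$$
where $f_\theta$ does not involve $F$. Let $\bar f,\bar g$ be the prior averages of $f_\theta,g_F$. Since $Q>0$ wherever $P>0$, almost surely
$$\iota_j=\frac{P(h,X)}{Q(h,X)}\cdot\frac{Q(X\mid h)}{P(X\mid h)}\cdot\frac{\bar f\bar g}{\bar L}\cdot\frac{f_\theta/\bar f}{L^{(1)}(\theta)/\bar L}\cdot\frac{g_F/\bar g}{L^{(2)}(F)/\bar L}.\tag{3}$$
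The last four denominators are the true densities of $X$ given $(h,\theta,F)$, of $h$, of $\theta$ given $h$, and of $F$ given $h$. Each numerator is a density of mass at most one for the same variable. Each of these four factors therefore has expectation at most one. With probability at least $1-4\delta$, their product is at most $\delta^{-4}$. It remains to bound the first factor, for fixed $(\theta,F)$.

**Step 2: reduction to prediction errors.** Put $\tau_i=F(w_{s_i})$, a nonincreasing sequence. Let $\rho_i=\tau_i/q_i$ if conversion $i$ is reported, and $\rho_i=(1-\tau_i)/(1-q_i)$ otherwise. For each $z$,
$$P(h,X)/Q(h,X)\le2^{|z|}\prod_i\rho_i .$$
Given everything that precedes the draw of $D_{s_i}$, the mean of $\rho_i$ is $1+\chi_i$, where
$$\chi_i=\frac{(\tau_i-q_i)^2}{q_i(1-q_i)}.$$
Hence $\sum_z2^{-|z|}\prod_i\rho_ie^{-\chi_i}$ has expectation at most one. With probability at least $1-\delta$, simultaneously for all $z$,
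$$P(h,X)/Q(h,X)\le\delta^{-1}4^{|z|}\exp\Bigl(\sum_i\chi_i\Bigr).\tag{4}$$

We may construct the process by giving conversion $i$ the delay $F^{-1}(U_i)$, for independent uniform variables $U_1,U_2,\dots$. Let $\hat F_k$ be the empirical distribution function of $(U_r)_{r\in G_k}$. Because $w_{s_r}\ge w_{s_i}$ for $r<i$, the count in (2) equals $2^k\hat F_k(\tau_i)$. Define
$$\Delta(x,\tau)=\begin{cases}(\sqrt x-\sqrt\tau)^2,&\tau\le1/2,\\ (\sqrt{1-x}-\sqrt{1-\tau})^2,&\tau>1/2.\end{cases}$$
Call $z$ *adequate* if $z_k\ge2^k\Delta(\hat F_k(\tau_i),\tau_i)$ for every $k$ and every conversion $i\in G_{k+1}$.

For an adequate $z$ and $i\in G_{k+1}$, write $x=\hat F_k(\tau_i)$, $\tau=\tau_i$ and $\eta=z_k/2^k$. By symmetry assume $\tau\le1/2$, so that $|\sqrt x-\sqrt\tau|\le\sqrt\eta$. Then
$$\chi_i=\frac{\bigl(x-\tau+\eta(1-2\tau)\bigr)^2}{(x+\eta)(1-x+\eta)}.$$
The numerator is at most $(2\sqrt{x\eta}+\eta)^2\le5\eta(x+\eta)$. Also $1-x+\eta\ge\max\{\eta,\tfrac12-\sqrt{2\eta}\}\ge1/12$. Thus $\chi_i\le60\eta$. Since $|G_{k+1}|=2^{k+1}$ and $\chi_1\le1$, inequality (4) gives
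$$P(h,X)/Q(h,X)\le\delta^{-1}e^{1+122|z|}\quad\text{for every adequate }z.\tag{5}$$

**Step 3: a small adequate vector exists.** The policy can influence the thresholds $\tau_i$, so we treat all nonincreasing sequences at once. Cut $[0,1]$ into $2K$ closed cells at the points $2^{-l}$ and $1-2^{-l}$, $1\le l\le K$. Number the cells from left to right. For $k<K$ and a cell $c$, set
$$W_{k,c}=2^k\sup_{\tau\in c}\Delta(\hat F_k(\tau),\tau),$$
with the point $1/2$ assigned to the cell on its left only. We claim that
$$\mathbb P(W_{k,c}>x)\le2e^{-x/2}\quad(x>0),\qquad\text{and hence}\qquad\mathbb Ee^{W_{k,c}/4}\le3.\tag{6}$$

We use an inequality of Wellner (1978). For the empirical distribution function $\hat F$ of $b$ independent uniforms, each of the events
$$\Bigl\{\sup_{v\le\tau\le1}\hat F(\tau)/\tau\ge y\Bigr\}\ \ (y\ge1),\qquad\Bigl\{\inf_{v\le\tau\le1}\hat F(\tau)/\tau\le y\Bigr\}\ \ (0\le y\le1)$$
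has probability at most $\exp(-bv(y\log y-y+1))$. As $y\log y-y+1\ge(\sqrt y-1)^2$, this proves (6) for a cell $[v,2v]\subset[0,1/2]$.

On the cell $[0,2^{-K}]$, the variable $W_{k,c}$ is at most the larger of $1/2$ and $B=2^k\hat F_k(2^{-K})$. Here $B$ is binomial with mean at most $1/2$, so $\mathbb Ee^{B/2}\le2$ and (6) follows. The remaining cells are symmetric.

There are at most $8^K$ sequences $2K\ge c_0\ge\dots\ge c_K=1$. For each of them, let
$$S=\sum_{k<K}\ \max_{c_{k+1}\le c\le c_k}W_{k,c}.$$
The groups $G_k$ are disjoint, so the summands are independent, and
$$\mathbb Ee^{S/4}\le\prod_{k<K}3(c_k-c_{k+1}+1)\le3^K2^{2K}.$$
With probability at least $1-\delta$, every sequence therefore has $S\le4\log(96^K/\delta)$.

Now let $c_k$ be the first cell containing $\tau_{2^{k+1}}$, or $1$ if that conversion does not exist. The thresholds of $G_{k+1}$ lie in the cells $c_{k+1},\dots,c_k$. Consequently
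$$z_k=1+\Bigl\lfloor\max_{c_{k+1}\le c\le c_k}W_{k,c}\Bigr\rfloor$$
is adequate, and $|z|\le K+4\log(96^K/\delta)$. Combining this with (3) and (5) shows that $\iota_j\le(T/\delta)^C$ with probability at least $1-6\delta$. Rescaling $\delta$ proves the first claim. The second follows by integrating the tail, since $I(\theta;F\mid H_j)=\mathbb E\log\iota_j$. ∎

**Remark 1.** By the chain rule, $I(\theta;F\mid H_j)=I(\theta;H_j\mid F)-I(\theta;H_j)$. Ignorance of the entire delay law thus costs only $O(\log T)$ nats of information about $\theta$. One unknown scalar can already cost this much. Take a single action with uniformly distributed mean $\mu$. Let its conversions be reported at once with a uniformly distributed probability $\tau$, and otherwise never. After $T$ rounds, $I(\mu;H)\le I(\mu;\mu\tau)\le1$, while $I(\mu;H\mid\tau)\ge\frac12\log T-O(1)$.

**Remark 2.** If the actions do not depend on the observations, the $\tau_i$ are independent of the $U_i$. We can then replace (2) by Laplace's rule $q_i=(1+\#\{r<i:U_r\le\tau_i\})/(i+1)$. The bound $\mathbb E[1/(1+\mathrm{Bin}(i-1,\tau))]\le1/(i\tau)$ gives $\mathbb E[\rho_i\mid X]\le1+1/i$. Taking logarithms in (3) and applying Jensen's inequality yields the explicit bound $I(\theta;F\mid H_j)\le\log(T+1)$.

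## 4 Algorithm

We use the resample–move particle method of Gilks and Berzuini (2001) and Chopin (2002), with one Gibbs sweep per observed bit. The sweep need not mix. Its transition density with respect to the posterior is exactly $\iota_j$, and an upper bound on this density is enough.

> **Algorithm 1: ParticleTS**
>
> **Input:** the prior and a number $N$ of particles.
>
> **For** $t=1,\dots,T$:
> 1. Receive $\mathcal A_t$. Draw $N$ fresh particles $\xi=(\theta,F)$ from $\pi_0$.
> 2. **For** $j=1,\dots,t(t-1)/2$, give each particle the weight $\ell_j(\xi)=L_j(\xi)/L_{j-1}(\xi)$, and form $N$ new particles independently:
>    - choose a parent $(\theta,F)$ with probability proportional to its weight;
>    - draw $F'\sim\pi_j(\cdot\mid\theta)$, then $\theta'\sim\pi_j(\cdot\mid F')$, and keep $(\theta',F')$.
> 3. Choose a particle uniformly and play its best action.

If all weights vanish, the particles are set arbitrarily and the inner loop stops.

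**Theorem 2.** *Let the priors be standard and let $\varepsilon\in(0,1)$. With $N=(T/\varepsilon)^{O(1)}$, ParticleTS can be implemented in time polynomial in $T$, $d$, $\max_t|\mathcal A_t|$, $1/r_0$, $\varphi_{\max}$ and $1/\varepsilon$. The joint law of $(\theta,F)$ and the whole interaction is within total variation $\varepsilon$ of its law under Thompson sampling.*

We first describe the two conditional draws.

**Sampling the delay law.** Under the prior, the hazards $\lambda_u=p(u)/(1-F(u-1))$, $u<T$, are independent $\mathrm{Beta}(\alpha_u,\alpha_{>u})$ variables. Here $\alpha_u$ and $\alpha_{>u}$ are the masses of $\alpha$ at and above $u$. A silent round contributes
$$1-\mu_sF(w_s)=(1-\mu_s)+\mu_s\prod_{u\le w_s}(1-\lambda_u),$$
and the two terms correspond to $X_s=0$ and $X_s=1$. Let $n_u$ and $n_{>u}$ count the reported delays equal to and above $u$. Let $r_u$ be the sum of $X_s$ over silent rounds with $w_s\ge u$. Given $X$ and the history, the hazards are independent, with laws
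$$\mathrm{Beta}(\alpha_u+n_u,\ \alpha_{>u}+n_{>u}+r_u).$$
Given only $\theta$ and the history, the silent $X_s$ have law proportional to
$$\prod_{s\text{ silent}}\mu_s^{X_s}(1-\mu_s)^{1-X_s}\prod_{u<T}\mathrm B(\alpha_u+n_u,\ \alpha_{>u}+n_{>u}+r_u).$$
Since the $w_s$ are nonincreasing, every $r_u$ is a prefix sum of these variables. Dynamic programming over the prefix length and the prefix sum samples $X$ exactly in $O(T^2)$ operations. Only the ratios $\mathrm B(a,b+1)/\mathrm B(a,b)=b/(a+b)$ are needed. We then draw the hazards.

**Sampling the parameter.** Given $F$, the density of $\theta$ is proportional to $e^{-\varphi}$ times at most $T$ nonnegative affine functions. It is therefore log-concave. If $\theta$ is within $r_0/2$ of the known centre and $\vartheta\in\Theta$, then $\theta+\frac{r_0}4(\theta-\vartheta)\in\Theta$. So at such a $\theta$, each affine factor is at least $r_0/5$ times its maximum.

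We use the following consequence of Lovász and Vempala (2006). Suppose a log-concave function supported in $\mathbb B$ is given by an evaluation oracle, and is at least $e^{-a}$ times its supremum on a given ball of radius $r$. Then it can be sampled to total variation $\varepsilon'$ in time $\mathrm{poly}(d,a,1/r,1/\varepsilon')$. In our case $a=\varphi_{\max}+T\log(5/r_0)$ and $r=r_0/2$.

**Accuracy.** The next lemma adapts the usual martingale analysis of unnormalized particle measures (Del Moral, 2004) to a density bound that holds only with high probability.

**Lemma 1.** *Suppose all draws are exact. Let $\hat\pi$ be the law, given $H_n$, of a uniformly chosen particle after $n$ bits. Let $\Lambda=(T/\delta)^C/\delta$, with $C$ from Theorem 1. Whatever policy generated $H_n$,*
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_n)\le3n\delta+(n+1)\sqrt{\Lambda/N}.$$

*Proof.* Let $\omega_j=\ell_j/\pi_{j-1}(\ell_j)$, so that $\pi_j=\omega_j\pi_{j-1}$. The child of a parent $\xi=(\theta,F)$ has law $\iota_j(\theta,F')\,\pi_j(d\xi')$. Set $\kappa_j(\xi,\xi')=\omega_j(\xi)\,\iota_j(\theta,F')$. For $\pi_j$-almost every $\xi'$,
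$$\int\kappa_j(\xi,\xi')\,\pi_{j-1}(d\xi)=1.\tag{7}$$
Call a step from $\xi$ to $\xi'$ *good* if $\kappa_j(\xi,\xi')\le\Lambda$. Define $\phi_n=1$ and
$$\phi_{j-1}(\xi)=\int\kappa_j(\xi,\xi')\,\mathbf 1\{\kappa_j(\xi,\xi')\le\Lambda\}\,\phi_j(\xi')\,\pi_j(d\xi').$$
By (7), $\pi_{j-1}(\phi_{j-1})\le\pi_j(\phi_j)\le1$. It follows that $\phi_j\le\Lambda$ for all $j$.

We first show that little mass is lost by keeping only good steps. Consider the backward chain with $\xi_n\sim\pi_n$ and $\xi_{j-1}\sim\kappa_j(\cdot,\xi_j)\pi_{j-1}$. Given $H_n$, all its steps are good with probability $\pi_0(\phi_0)$.

We claim that, with the history random, $\xi_j$ has law $\pi_j$ given $H_j$. This holds for $j=n$. If it holds for $j$, then given $H_j$ the pair $(\xi_{j-1},\xi_j)$ has law
$$\iota_j(\theta_{j-1},F_j)\,\pi_j(d\xi_{j-1})\,\pi_j(d\xi_j).$$
Both $\xi_{j-1}$ and $(\theta_{j-1},F_j)$ thus have law $\pi_j$ given $H_j$. The first fact and $\mathbb E[\pi_j\mid H_{j-1}]=\pi_{j-1}$ complete the induction. The second fact and Theorem 1 show that $\iota_j(\theta_{j-1},F_j)>(T/\delta)^C$ with probability at most $\delta$.

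Moreover, $\ell_j\le1$, and $\pi_{j-1}(\ell_j)$ is the predictive probability of the observed value of one bit. It is below $\delta$ with probability at most $2\delta$. Each step therefore fails to be good with probability at most $3\delta$, and
$$\mathbb E\,\pi_0(\phi_0)\ge1-3n\delta.\tag{8}$$

Now fix $H_n$, and let $\xi_j^1,\dots,\xi_j^N$ be the particles of generation $j$. Put $S_0=1$ and $S_j=S_{j-1}N^{-1}\sum_i\omega_j(\xi_{j-1}^i)$. If the weights vanish, $S_j$ stays zero from then on. For each particle of generation $j$,
$$S_j\,\mathbb P(\text{parent }a,\ \text{child}\in d\xi'\mid\text{earlier generations})=\frac{S_{j-1}}N\,\kappa_j(\xi_{j-1}^a,\xi')\,\pi_j(d\xi').\tag{9}$$
By (7), (9) and induction, $\mathbb E[S_jN^{-1}\sum_i\delta_{\xi_j^i}]=\pi_j$. In particular $\mathbb ES_j=1$, and null sets of the posteriors are almost surely avoided while $S_j>0$.

Let $I_j^i$ indicate that every step in the ancestry of $\xi_j^i$ is good. By (9),
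$$M_j=\frac{S_j}N\sum_iI_j^i\,\phi_j(\xi_j^i)$$
is a martingale with mean $\pi_0(\phi_0)$, and $M_n\le S_n$. Given the earlier generations, $S_j$ is fixed and the summands are i.i.d. in $[0,\Lambda]$. The conditional variance of $M_j$ is therefore at most $\Lambda S_jM_{j-1}/N$. By Cauchy–Schwarz, $\mathbb E|M_j-M_{j-1}|\le\sqrt{\Lambda/N}$. The same bound holds for $\mathbb E|M_0-\pi_0(\phi_0)|$.

Finally, let $\nu\in[0,1]$ be the fraction of the last generation in a set $\mathcal S$. Then
$$\pi_n(\mathcal S)-\hat\pi(\mathcal S)=\mathbb E[(S_n-1)\nu]\le\mathbb E(S_n-1)_+=\mathbb E(1-S_n)_+\le\mathbb E(1-M_n)_+ .$$
The right side is at most $1-\pi_0(\phi_0)+(n+1)\sqrt{\Lambda/N}$. Take the supremum over $\mathcal S$, average over $H_n$, and apply (8). ∎

*Proof of Theorem 2.* Take $\delta=\varepsilon/(8T^3)$ and $N=\lceil\Lambda/\delta^2\rceil$. Run ParticleTS and Thompson sampling in the same environment, coupling their samples maximally while their histories agree. Apply Lemma 1 to the histories of Thompson sampling. With exact draws, the two runs separate with probability at most $T\cdot4T^2\delta=\varepsilon/2$. There are at most $NT^3$ draws of $\theta$, and performing each to accuracy $\varepsilon/(2NT^3)$ adds at most $\varepsilon/2$. Every draw and every weight takes polynomial time. ∎

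**Remark 3.** Theorem 1 and Lemma 1 use neither linearity nor standard priors. For any conversion model $\mu_\theta(a)\in[0,1]$ and any product prior, they reduce joint posterior sampling to polynomially many likelihood evaluations and draws of one unknown given the other.

**Worst-case histories.** It is essential that the history comes from the model. The following result, proved in Appendix A, rules out a sampler that works for all data.

**Theorem 3.** *Fix a base measure $\alpha$ as above. Let $\theta=(1,x/\sqrt k)/\sqrt2$ with $x$ uniform on $[-1,1]^k$, which is a standard prior. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(k,T)$ samples the posterior of $\theta$ to total variation $1/4$ on every history of positive probability.*

## 5 Regret Analysis

For an integer $1\le m\le T$ and $\tau\in[0,1]$, define
$$\mathcal R(m,\tau)=d\sqrt{T/\tau}+\min\{m\sqrt d,\ \sqrt{mT}\},$$
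with $\mathcal R(m,0)=\infty$.

**Theorem 4.** *For every prior, every $m$ and every $\tau>0$, Thompson sampling satisfies*
$$\mathbb E\bigl[R_T\,\mathbf 1\{F(m)\ge\tau\}\bigr]\le C\,\mathcal R(m,\tau)\log^2T .$$
*It also competes with the best window for the realized delay law:*
$$\mathbb E\left[\frac{R_T}{\min_m\mathcal R(m,F(m))}\right]\le C\log^3T .$$
*For standard priors, both bounds hold for ParticleTS with $\varepsilon=1/T$.*

The main difficulty is that the data identify $F(m)\theta$ but not the scale of $\theta$. A posterior sample may have a far larger reporting probability than the truth. We handle this with a one-sided width bound. The cost of waiting is charged to the movement of a bounded martingale, which is where the factor $\sqrt d$ comes from.

*Proof.* Fix $m$ and $\tau\in[1/T,1]$, and let $\mathcal E=\{\tau/2<F(m)\le\tau\}$. We will show that
$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\le C\,\mathcal R(m,\tau)\log T.\tag{10}$$
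Let $\mathcal H_t$ be the learner's information just before it samples in round $t$. Extend it beyond $T$ by letting reports continue to arrive. Put
$$\psi=F(m)\theta,\qquad\tilde Y_s=X_s\mathbf 1\{D_s\le m\},\qquad\beta=2+2(d+1)\log(3T),\qquad\Gamma=d\log(1+T^2).$$
Given $(\theta,F)$, $A_s$ and all earlier draws, $\tilde Y_s$ has law $p_s=\mathrm{Ber}(\langle A_s,\psi\rangle)$.

**Step 1: confidence sets.** Take a $1/T$-net of $\mathbb B$ with at most $(3T)^d$ points. For a net point $v$, let $x_s^v$ be $\langle A_s,v\rangle$ clipped to $[0,1]$. Set
$$p_s^v(1)=x_s^v+\tfrac1T,\qquad p_s^v(0)=1-x_s^v+\tfrac1T,\qquad h_s^v=\sum_{y\in\{0,1\}}\Bigl(\sqrt{p_s^v(y)}-\sqrt{p_s(y)}\Bigr)^2 .$$
The conditional mean of $(p_s^v(\tilde Y_s)/p_s(\tilde Y_s))^{1/2}$ is $1+1/T-h_s^v/2$. By Ville's inequality and a union bound, there is an event $\mathcal G$ of probability at least $1-1/T$ on which
$$\prod_{s<t}\Bigl(\frac{p_s^v(\tilde Y_s)}{p_s(\tilde Y_s)}\Bigr)^{1/2}e^{h_s^v/2-1/T}\le T(3T)^d\qquad\text{for all }v\text{ and }t\le T.$$
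Let $\hat v_t$ maximize $\prod_{s<t}p_s^v(\tilde Y_s)$ over the net. The net point nearest to $\psi$ has $p_s^v\ge p_s$, so the likelihood ratio of $\hat v_t$ is at least one. Thus $\sum_{s<t}h_s^{\hat v_t}\le\beta$ on $\mathcal G$.

Let $\mathcal C_t$ be the set of $u\in\mathbb B$ such that $\langle A_s,u\rangle\ge0$ for all $s<t$ and
$$\sum_{s<r}\Bigl(\sqrt{\langle A_s,u\rangle}-\sqrt{p_s^{\hat v_r}(1)}\Bigr)^2\le\beta\qquad\text{for all }r\le t.$$
For $t\le1$ this means $\mathcal C_t=\mathbb B$. These sets are compact, convex and decreasing, and they contain $\psi$ on $\mathcal G$. The set $\mathcal C_t$ is $\mathcal H_{t+m}$-measurable. Put $\mathcal K_t=\mathcal C_t\cap\tau\mathbb B$.

**Step 2: their width.** Let $\rho=7\sqrt{\beta\tau}$ and $\gamma=\tau/\rho\le1$. Define recursively
$$V_t=\beta\tau I+\sum_{1\le s<t}\tilde A_s\tilde A_s^\top,\qquad\tilde A_s=A_s\min\Bigl\{1,\frac{\gamma}{\|A_s\|_{V_s^{-1}}}\Bigr\}.$$
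The matrix $V_t$ includes the pending rounds and is $\mathcal H_t$-measurable. We claim that
$$\|u-v\|_{V_t}\le\rho\qquad\text{for all }u\in\mathcal C_t,\ v\in\mathcal K_t.\tag{11}$$

For $x\ge0$ and $0\le y\le\tau$, we have $\min\{(x-y)^2,\tau^2\}\le9\tau(\sqrt x-\sqrt y)^2$. To check this, treat $x\le4\tau$ and $x>4\tau$ separately. With the triangle inequality, it gives
$$\sum_{s<t}\min\{\langle A_s,u-v\rangle^2,\tau^2\}\le36\beta\tau .$$
If (11) fails, shrink $u-v$ to a vector $x$ with $\|x\|_{V_t}=\rho$. For $s<t$, the quantity $|\langle\tilde A_s,x\rangle|$ is at most $|\langle A_s,u-v\rangle|$ and at most $\gamma\rho=\tau$. Hence $49\beta\tau=\|x\|_{V_t}^2\le4\beta\tau+36\beta\tau$, a contradiction.

Let $b_t(a)=\min\{1,\|a\|_{V_t^{-1}}/\gamma\}$, so that $\|\tilde A_t\|_{V_t^{-1}}=\gamma b_t(A_t)\le1$. Using $x\le2\log(1+x)$ on $[0,1]$, the elliptical potential argument gives
$$\gamma^2\sum_tb_t(A_t)^2\le2\log\frac{\det V_{T+1}}{\det V_1}\le2\Gamma,\qquad\text{so}\qquad\sum_tb_t(A_t)\le7\sqrt{2T\Gamma\beta/\tau}.\tag{12}$$

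**Step 3: a slowly moving centre.** Let $\sigma$ be the last $t\le T$ with $\mathcal K_t\ne\emptyset$. Let $v$ be the point of least norm in $\mathcal K_\sigma$, and put $v_t=\mathbb E[v\mid\mathcal H_t]$. This martingale stays in $\tau\mathbb B$, so orthogonality of its increments gives
$$\sum_{t=1}^T\mathbb E\|v_{t+m}-v_t\|_2^2\le m\tau^2.\tag{13}$$
On the event $\{t\le\sigma\}\in\mathcal H_{t+m}$, the point $v$ lies in the $\mathcal H_{t+m}$-measurable convex set $\mathcal K_t$. Therefore
$$v_{t+m}\in\mathcal K_t\quad\text{whenever }1-m\le t\le\sigma.\tag{14}$$
Define the ellipsoid $\mathcal O_t=\{x:\|x-v_t\|_{V_t}\le2\rho\}$. Let $e_t(u)=\min\{1,\mathrm{dist}_2(u,\mathcal O_t)/\tau\}$ and $J_t=\mathbf 1\{t-m\le\sigma\}$. All three are $\mathcal H_t$-measurable.

On $\mathcal G$, the rounds with $J_t=1$ are of three kinds.

- At most $m$ of them have $t>\sigma$.
- If $t\le\sigma$ and $V_t\preceq4V_{t-m}$, then (11) and (14) at time $t-m$ give $e_t(\psi)=0$.
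- In the remaining rounds, (11) and (14) at time $t$ give $e_t(\psi)\le\|v_{t+m}-v_t\|_2/\tau$. These rounds have $\det V_t>4\det V_{t-m}$. Since $\sum_t\log(\det V_t/\det V_{t-m})\le m\Gamma$, there are at most $\min\{T,m\Gamma\}$ of them.

By Cauchy–Schwarz, (13) and $\mathbb P(\mathcal G^c)\le1/T$,
$$\mathbb E\sum_tJ_te_t(\psi)\le1+m+\sqrt{m\min\{T,m\Gamma\}}.\tag{15}$$

**Step 4: the regret.** Let $\psi_t'=F_t'(m)\theta_t'$. The choice of $A_t$ implies $\langle A_t^*-A_t,\psi_t'\rangle\le0$. On $\mathcal E$, the regret $r_t$ of round $t$ is therefore at most $\frac2\tau\langle A_t^*-A_t,\psi-\psi_t'\rangle$. The Euclidean projections of $\psi$ and $\psi_t'$ onto $\mathcal O_t$ are within $4\rho$ of each other in the $V_t$-norm. Since also $r_t\le1$,
$$r_t\le8\bigl(b_t(A_t^*)+b_t(A_t)+e_t(\psi)+e_t(\psi_t')\bigr)\qquad\text{on }\mathcal E.$$
On $\mathcal E\cap\mathcal G$ we have $\psi\in\mathcal K_T$, so every $J_t$ equals one. Given $\mathcal H_t$, the pairs $(A_t^*,\psi)$ and $(A_t,\psi_t')$ have the same law. Hence
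$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\le1+16\,\mathbb E\sum_t\bigl(b_t(A_t)+J_te_t(\psi)\bigr).$$
Together with (12) and (15), this proves (10).

The first claim of the theorem is trivial for $\tau<1/T$. Otherwise it follows by summing (10) over the powers of two in $[\tau,1]$.

For the second claim, the ratio is at most one when its denominator is at least $T$. Otherwise the best window $m^*$ has $F(m^*)\ge1/T$. Round $m^*$ up to a power of two, capped at $T$, and call the result $m$. Round $F(m)$ up to a power of two $\tau$. Then $\mathcal R(m,\tau)\le2\mathcal R(m^*,F(m^*))$. Divide (10) by $\mathcal R(m,\tau)$ and sum over the $O(\log^2T)$ possible pairs.

Finally, an error of $1/T$ in total variation changes either expectation by at most one. ∎

**Lower bound.** Both terms of $\mathcal R$ are necessary, even when the delay law is known. The constructions are standard and are given in Appendix B.

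**Theorem 5.** *Let the delay equal $m$ with probability $\tau>0$ and be infinite otherwise. There are a prior on $\theta$ and a sequence of action sets for which every policy has $\mathbb ER_T\ge\min\{T,\mathcal R(m,\tau)\}/C$.*

## 6 Related Work

Delayed conversions were modelled by Chapelle (2014), and studied as a finite-armed bandit with a known delay law by Vernade et al. (2017). Our setting and our questions come from Vernade et al. (2020), as does the use of windowed observations to estimate a multiple of $\theta$. Their randomized algorithm perturbs a least-squares estimate and is not analysed. Wu and Wager (2022b) avoid a nonparametric nuisance in a related survival model by running Thompson sampling on a partial likelihood. We know of no earlier running-time or regret guarantee for the full posterior (1).

More is known when zero rewards are also reported, so that the delay law drops out of the inference on $\theta$. For changing action sets, Howson et al. (2023) obtain frequentist regret $\tilde O(d\sqrt T+d^{3/2}\mathbb ED)$. For a fixed action set, Schlisselberg et al. (2026) obtain a dimension-free quantile penalty, extending Lancewicki et al. (2021). Theorem 5 shows that this is impossible with changing action sets. Posterior sampling with uncensored delays is analysed by Blanchet et al. (2020), Wu and Wager (2022a) and Kuang et al. (2023).

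In survival analysis, (1) is the likelihood of a mixture cure model (Berkson and Gage, 1952). Bayesian versions are fitted by Markov chain Monte Carlo; see Kızılaslan and Vitelli (2025). Semiparametric Bernstein–von Mises theorems, such as that of Kim (2006) for the Cox model, describe joint posteriors asymptotically for particular priors. Theorem 1 gives less detail, but holds at every sample size, for every product prior and under adaptive sampling. Its model $Q$ uses the prequential idea of Dawid (1984). Finite-sample guarantees for particle samplers on multimodal targets typically assume mixing within modes (Schweizer, 2012; Mathews and Schmidler, 2022; Lee and Santana-Gijzen, 2024). In Lemma 1, the bound on $\iota_j$ plays the part that hyperboundedness plays in Schweizer's analysis.

The regret proof borrows several tools. These are posterior matching (Russo and Van Roy, 2014), the elliptical potential (Abbasi-Yadkori et al., 2011), and Hellinger bounds for maximum likelihood (van de Geer, 2000). Counting pending actions in the design matrix follows Desautels et al. (2014), and shrinking actions of high leverage follows He et al. (2022).

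## 7 Discussion

Fully Bayesian learning from delayed conversions is possible in polynomial time, and it adapts to the delays without a window. Three questions remain.

**Faster sampling.** The constant obtained in Theorem 1 is a few thousand, so Theorem 2 does not give a practical number of particles. Remark 2 suggests that the true exponent is much smaller.

**Frequentist guarantees.** Theorems 2 and 4 assume that the unknowns are drawn from the prior. Theorem 3 shows that some assumption on the data is needed for efficient sampling. It does not decide whether data from an arbitrary fixed $(\theta,F)$ would suffice.

**Generalized linear models.** Remark 3 covers a logistic link. The missing piece is a sampler for $\theta$ when $F$ is known, because the silent factors are then no longer log-concave.

## A Proof of Theorem 3

We reduce from MAX-CUT. Implied constants may depend on the total mass $|\alpha|$.

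Take a graph with $k$ vertices and $J/4\ge1$ edges. For an edge $e=\{i,i'\}$, put $y_e=(x_i-x_{i'})/2$, and let $\mathrm{cut}(x)=\sum_ey_e^2$. This function is convex, and on $\{\pm1\}^k$ it is the size of the cut. Any $x\in[-1,1]^k$ can be rounded to a vertex, one coordinate at a time, without decreasing it. Write $\mathrm{OPT}$ for its maximum.

Form $u_1,\dots,u_J$ by listing $y_e,-y_e,-y_e,y_e$ for each edge in turn. Then $\sum_ju_j=\sum_jju_j=0$. The numbers $a_j=J+1-2j+u_j$ therefore satisfy
$$\sum_ja_j=0,\qquad|a_j|\le J,\qquad\sum_ja_j^2=\text{const}+4\,\mathrm{cut}(x),$$
where "const" does not depend on $x$.

**The history.** Let $M$ be a sufficiently large integer multiple of $(kJ)^4$. Put
$$c=\frac1{8JM^2},\qquad B=\frac{M^2}c,\qquad\nu=M^3+1.$$
There are admissible actions with means $c$ and $c(1\pm y_e)$. They are $\sqrt2c\,(1,0)$ and $\sqrt2c\,(1,\pm\sqrt k(e_i-e_{i'})/2)$.

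Consider the following history at the end of round $J\nu+2JB$. The first $J\nu$ rounds have mean $c$ and have all been reported, $\nu$ of them with delay $(2j-1)B$ for each $j\le J$. The last $2JB$ rounds are silent. The silent round followed up to delay $w$ has mean
$$\mu_{(w)}=\begin{cases}c(1-u_j),&(2j-2)B\le w<(2j-1)B,\\ c(1+u_j),&(2j-1)B\le w<2jB.\end{cases}$$
With singleton action sets, this history has positive probability. Its length is polynomial in the size of the graph.

**The marginal likelihood.** The reported rounds contribute a factor that does not depend on $x$. They update the Dirichlet process to base measure $\alpha+\nu\sum_j\delta_{(2j-1)B}$. Since $\sum_w\mu_{(w)}^2\le1$ and $\mu_{(w)}\le1/2$, the silent rounds contribute
$$\exp\Bigl(-\int S\,dF+O(1)\Bigr),\qquad S(D)=\sum_{w\ge D}\mu_{(w)}.$$
Here $0\le S\le2JM^2$ and $S((2j-1)B)=M^2(J+a_j)$.

Under the updated process, the delay law can be written as
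$$(1-V)\sum_jP_j\,\delta_{(2j-1)B}+VF'',$$
where $F''$ is a probability measure, and $V\sim\mathrm{Beta}(|\alpha|,J\nu)$ is independent of $P\sim\mathrm{Dirichlet}(\nu,\dots,\nu)$. The moments of the Beta law give
$$\mathbb Ee^{2JM^2V}\le(1-2M^2/\nu)^{-|\alpha|}=O(1),$$
and $\mathbb Ee^{-2JM^2V}\ge1/\mathbb Ee^{2JM^2V}$. Setting $V=0$ thus changes the marginal likelihood by a bounded factor.

Substitute $P_j=(1+z_j)/J$, so that $\sum_jz_j=0$. Put $\eta_j=a_j/(JM)$, so that $|\eta_j|\le1/M$. Up to a bounded factor, the marginal likelihood is proportional to the average over this simplex of
$$\exp\Bigl(M^3\sum_j\bigl[\log(1+z_j)-z_j-\eta_jz_j\bigr]\Bigr).$$
Each bracket is at most $\eta_j-\log(1+\eta_j)=\eta_j^2/2+O(M^{-3})$. It equals $\eta_j^2/2+O(M^{-3})$ whenever $\|z+\eta\|_\infty\le M^{-3}$. The point $-\eta$ lies in the simplex, so this neighbourhood fills a fraction at least $(JM^3)^{-J}$ of it. The logarithm of the posterior density of $x$ is therefore
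$$\text{const}+\frac{M^3}2\sum_j\eta_j^2+O(J\log M)=\text{const}+\frac{2M}{J^2}\,\mathrm{cut}(x)+O(J\log M).$$

**Conclusion.** Points within sup-distance $1/J$ of an optimal vertex have $\mathrm{cut}(x)\ge\mathrm{OPT}-1/2$. They have prior mass $(2J)^{-k}$. The posterior probability of $\mathrm{cut}(x)\le\mathrm{OPT}-1$ is thus at most
$$(2J)^k\exp\bigl(-M/J^2+O(J\log M)\bigr)\le1/8 .$$
Rounding a sample that is accurate to total variation $1/4$ gives a maximum cut with probability at least $5/8$. A polynomial-time sampler would therefore imply $\mathrm{NP}=\mathrm{RP}$. ∎

## B Proof of Theorem 5

In both constructions, $\theta=(1,\Delta\zeta/\sqrt k)/\sqrt2$ with $\zeta$ uniform on $\{\pm1\}^k$. Vectors are padded with zeros if $k<d-1$.

For the first term, take
$$k=d-1,\qquad\Delta=\min\Bigl\{\frac12,\frac k{4\sqrt{T\tau}}\Bigr\}.$$
In every round, offer the actions $(1,x/\sqrt k)/\sqrt2$ with $x\in\{\pm1\}^k$. Each coordinate with $x_i\ne\zeta_i$ costs $\Delta/k$. The probability that a round is eventually reported lies in $[\tau/4,3/4]$, and flipping $\zeta_i$ changes it by $\tau\Delta/k$. Bounding relative entropy by $\chi^2$, the two interactions differ by at most $16T\tau\Delta^2/k^2\le1$ nat. By the Bretagnolle–Huber inequality, each coordinate is wrong in each round with probability at least $1/(4e)$, on average over $\zeta$. Hence
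$$\mathbb ER_T\ge\frac{T\Delta}{4e}\ge\frac1C\min\{T,\ d\sqrt{T/\tau}\}.$$

For the second term, take $k=\min\{d-1,\lfloor T/m\rfloor\}$ and $\Delta=1$. In the $i$th block of $m$ rounds, $i\le k$, offer the two actions $(1,\pm e_i)/\sqrt2$. Their means differ by $1/\sqrt k$. No observation depends on $\zeta_i$ until that block has ended. Hence
$$\mathbb ER_T\ge\frac{km}{2\sqrt k}\ge\frac1C\min\{m\sqrt d,\ \sqrt{mT}\}.$$
The construction with the larger bound proves the theorem. ∎
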